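# PSEUDO-TRANSIENT CONTINUATION PAST A HOPF BIFURCATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The global convergence theory for pseudo-transient continuation (Ψtc) assumes a linearly stable steady state. We ask how unstable the steady state may be. We consider a smooth finite-dimensional system near a nondegenerate supercritical Hopf bifurcation, and almost any fixed initial iterate that the flow carries to the steady state at the bifurcation point. For switched evolution relaxation with a small initial timestep $\delta_0$, we prove that the growth rate has an asymptotically sharp threshold $K\delta_0^{2/3}$, with $K$ explicit. The iteration converges q-quadratically below the threshold and stalls near an ellipse above it. We also determine the asymptotic iteration count and the order of accuracy needed in the linear solves. An example with two oscillatory modes shows that Ψtc can fail for every small $\delta_0$ at a nonsingular, globally asymptotically stable steady state.

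**Key words.** pseudo-transient continuation, unstable steady states, Hopf bifurcation, global convergence

**AMS subject classifications.** 65H10, 65L20, 65P30, 37G15

## 1. Introduction.

Pseudo-transient continuation (Ψtc) seeks a root of $F:\mathbb R^d\to\mathbb R^d$ by following

$$\dot x=f(x)\equiv -V^{-1}F(x),\qquad x(0)=x_0, \tag{1.1}$$

with timesteps that grow as the residual falls. Here $V$ is a nonsingular scaling matrix. Kelley and Keyes [11] proved convergence for small initial timesteps when the flow tends to a linearly stable root. Their local result, however, needs only a nonsingular Jacobian, so the iteration is able to finish at an unstable root. Can it reach one from a distant initial iterate, and if so, how much instability can it overcome?

We answer this question at the onset of oscillation. With the standard timestep rule, a generic supercritical Hopf instability is overcome up to a growth rate of order $\delta_0^{2/3}$ (Theorem 2.6), in a number of steps of order $\delta_0^{-4/3}$ (Theorem 2.7). We find the leading constants in both laws. Past the bifurcation, therefore, reducing $\delta_0$ eventually causes failure. Section 3 treats inexact solves. Section 4 shows that with two oscillatory modes the effect can have the opposite sign.

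### 1.1. The iteration and earlier work.

With primes denoting derivatives in $x$, the iteration is

$$(\delta_n^{-1}V+F'(x_n))s_n=-F(x_n),\qquad x_{n+1}=x_n+s_n, \tag{1.2}$$

$$\delta_n=\delta_0\left(\frac{\|F(x_0)\|}{\|F(x_n)\|}\right)^p. \tag{1.3}$$

The norm is arbitrary and $p>0$ is fixed. If $F(x_n)=0$, we set $\delta_n=\infty$ and stop. The case $p=1$ is switched evolution relaxation (SER) [17]; other exponents are used in [9].

The theory in [11] assumes that $\|(I+\delta V^{-1}F'(x))^{-1}\|\le(1+\beta\delta)^{-1}$ near the root, for some $\beta>0$. Its extensions to differential-algebraic, nonsmooth, and constrained problems [5, 7, 12], and the residual reduction theory in [1, 6], also rest on stability or monotonicity conditions. In [18] unstable equilibria are computed by first changing the vector field to make them stable.

That implicit methods can stabilize unstable equilibria and create spurious attractors is well known [19]. The closest rigorous work concerns Hopf bifurcation under discretization with a fixed timestep [4, 10, 15]. For (1.2) with $\delta_n\equiv\delta_0$, an eigenvalue $\lambda$ of $f'$ is damped exactly when $\operatorname{Re}\lambda<\delta_0|\lambda|^2/2$. A related sharp lower bound on a fixed stepsize holds for the proximal point method [8]. Spurious fixed points under local error control are studied in [3]. The threshold for (1.3) is of a different kind: the timestep is unbounded near the root, so linearization there does not detect it.

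### 1.2. Loss of stability.

Let $F=F(x,\mu)$ depend on a real parameter, which is fixed during each run. The initial iterate $x_0$ does not depend on $\mu$ or $\delta_0$.

*Assumption* 1.1.

1. $F$ is $C^\infty$ and $F(x^*,0)=0$. The matrix $J=f'(x^*,0)$ has simple eigenvalues $\pm i\omega$, $\omega>0$, and its other eigenvalues have negative real parts.
2. Along the branch of roots $x^*(\mu)$ through $x^*$, the eigenvalue $\lambda(\mu)$ of $J_\mu=f'(x^*(\mu),\mu)$ that continues $i\omega$ satisfies $\operatorname{Re}\lambda(\mu)=\mu$.
3. For $\mu=0$ the solution of (1.1) tends to $x^*$, but not exponentially.

Part 2 takes the growth rate as the parameter, which is possible at any transversal crossing. Part 3 removes from the basin of $x^*$ only the strong stable manifold, which has codimension two.

Let $Jq=i\omega q$, and let $\ell$ be the left eigenvector with $\ell J=i\omega\ell$ and $\ell(q)=1$. Put $e=x-x^*(\mu)$. We use the following part of the Poincaré normal form [2, 14]. For each $k\ge1$ there are smooth functions $c_j(\mu)$ and a complex polynomial $Z$ in $e$, with coefficients smooth in $\mu$, such that for small $\mu$

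$$Z'f=\Lambda Z+O(\|e\|^{2k+2}),\qquad \Lambda=\lambda(\mu)+\sum_{j=1}^k c_j(\mu)|Z|^{2j}. \tag{1.4}$$

The polynomial vanishes at $e=0$. Its linear part is a left eigenvector of $J_\mu$ for $\lambda(\mu)$ and equals $\ell$ at $\mu=0$. Equation (1.4) holds in a full neighborhood of the root, because no monomial containing a stable coordinate is resonant with $i\omega$. The numbers $\operatorname{Re}c_j(0)$ are the Lyapunov coefficients.

*Assumption* 1.2. For some $k\ge1$, $\operatorname{Re}c_j(0)=0$ for $j<k$ and $\operatorname{Re}c_k(0)=-a<0$.

We set $m=2k$. A nondegenerate supercritical Hopf bifurcation is the case $m=2$.

### 1.3. Iteration phases and the threshold.

We adopt from [11] the division into an initial phase that tracks the flow, a midrange, and a terminal phase. The outcome will be decided in the midrange, where the iterates circle the root many times. Define

$$E(\theta)=\exp(i\theta)q+\exp(-i\theta)\bar q,\qquad \nu(\theta)=\frac{\|F'(x^*,0)E(\theta)\|}{\|F(x_0,0)\|},\qquad b=\frac{\omega^2}{2}\langle\nu^{-p}\rangle,$$

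where $\langle\cdot\rangle$ is the mean over $[0,2\pi]$. The function $\nu$ is positive and Lipschitz continuous. We will show that the amplitude $r=|Z|$ has, to leading order, mean growth rate $\mu-D(r)$, where

$$D(r)=ar^m+b\delta_0r^{-p}.$$

The first term is the physical damping and the second is numerical. For SER the second term contributes a constant to $\dot r$, as dry friction would.

The total damping has its minimum $\mu_c$ at $r_c$, where

$$r_c=\left(\frac{pb\delta_0}{ma}\right)^{1/(m+p)},\qquad \mu_c=\frac{m+p}{p}\,ar_c^m. \tag{1.5}$$

In these units

$$D(r_ct)=\mu_cG(t),\qquad G(t)=\frac{pt^m+mt^{-p}}{m+p}. \tag{1.6}$$

The threshold will be $\mu_c$. For $m=2$ and $p=1$ it is

$$\mu_c=3a^{1/3}(b\delta_0/2)^{2/3}.$$

## 2. Exact iteration.

Assumptions 1.1 and 1.2 are in force in this section and the next. We work backward from the last phase. We write $A\asymp B$ if $A/B$ lies between two positive constants, and a subscript $+$ marks the next iterate.

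Decompose $e=\ell(e)q+\overline{\ell(e)}\,\bar q+w$, with $w$ in the stable subspace of $J$. Give that subspace an inner product for which $(Jw,w)\le-2\beta|w|^2$, where $\beta>0$, and put

$$|e|^2=|\ell(e)|^2+|w|^2.$$

Then $(Je,e)=(Jw,w)$ and $|E(\theta)|=1$. Since $J$ is nonsingular, for small $e$ and $\mu$ we have

$$\delta\asymp\delta_0|e|^{-p}. \tag{2.1}$$

### 2.1. Capture by the root: Terminal phase.

We need a local result that applies before the timestep is large.

LEMMA 2.1. *For every $\Delta>0$ there are $\epsilon_1>0$ and $\chi<1$, independent of $\delta_0$, with the following property. If $|\mu|\le\epsilon_1$, $|e_n|\le\epsilon_1$, and $\delta_0|e_n|^{-p}\ge\Delta$, then $|e_{j+1}|\le\chi|e_j|$ for all $j\ge n$. The q-order of convergence is at least $\min(2,1+p)$, and the number of further steps until $\delta_j\ge1$ is bounded in terms of $\Delta$.*

*Proof.* By (2.1), $\delta_n\ge\Delta'$ for some $\Delta'>0$ determined by $\Delta$. From (1.2),

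$$e_+=(\delta^{-1}I-f'(x))^{-1}\left(\delta^{-1}e+f(x)-f'(x)e\right).$$

The matrix $tI-J$ is nonsingular on the compact interval $0\le t\le1/\Delta'$. For $\delta\ge\Delta'$,

$$|(I-\delta J)^{-1}|\le\chi_0\equiv\max\{(1+\omega^2\Delta'^2)^{-1/2},\,(1+2\beta\Delta')^{-1}\}<1.$$

Now $f'(x)=J+O(|e|+|\mu|)$ and $f(x)-f'(x)e=O(|e|^2)$. For small $\epsilon_1$ the step is therefore defined, and

$$|e_+|\le(\chi_0+C\epsilon_1)|e|,\qquad |e_+|\le C(\delta^{-1}|e|+|e|^2),$$

with $C$ depending on $\Delta$. Choose $\epsilon_1$ so that $\chi=\chi_0+C\epsilon_1<1$. The hypotheses then hold again at $e_+$. The remaining claims follow from these two inequalities and (2.1). □

### 2.2. Averaging over a revolution: Midrange phase.

Let $\sigma>0$ be small and $|\mu|\le\sigma^2$. Implied constants in this subsection are independent of $\sigma$, $\mu$, and $\delta_0$. Define

$$\mathcal C=\{e:\ 0<|e|\le3\sigma^2,\ |w|\le\sigma|e|\},\qquad r_-=(\delta_0/\sigma^2)^{1/p}.$$

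We call $x$ a *midrange point* if $e\in\mathcal C$ and $r_-\le r\le\sigma^2$.

On $\mathcal C$ we have $Z=\ell(e)+O(\sigma^2|e|)$. Writing $Z=r\exp(i\theta)$, we obtain

$$r=|e|(1+O(\sigma^2)),\qquad e=rE(\theta)+O(\sigma r), \tag{2.2}$$

and hence

$$\delta=\delta_0(r\nu(\theta))^{-p}(1+O(\sigma)). \tag{2.3}$$

Along the iteration we treat $\theta$ as a real number, with increments given by the principal argument of $Z_+/Z$.

LEMMA 2.2. *Let $\sigma$ be sufficiently small, $e\in\mathcal C$, and $r\ge r_-/2$. Then $\delta=O(\sigma^2)$, the step is defined, and*

$$\log(r_+/r)=\delta\left[\mu-ar^m-\tfrac12\omega^2\delta+O\big(\sigma^2(|\mu|+r^m+\delta)\big)\right], \tag{2.4}$$

$$\theta_+-\theta=\omega\delta(1+O(\sigma^2)), \tag{2.5}$$

$$|e_+|=|e|(1+O(\sigma^2\delta)),\qquad |w_+|\le\sigma|e_+|. \tag{2.6}$$

*Proof.* The bound on $\delta$ follows from (2.3). A Neumann series then gives

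$$s=\delta(I-\delta f')^{-1}f=\delta f+\delta^2J_\mu^2e+O(\sigma^2\delta^2r).$$

We have $Z_+=Z+Z's+O(\delta^2r^2)$ and $Z'J_\mu^2e=\lambda^2Z+O(r^2)$. Using (1.4) and $r=O(\sigma^2)$,

$$Z_+/Z=1+\delta\Lambda+\delta^2\lambda^2+O\big(\sigma^2\delta(r^m+\delta)\big). \tag{2.7}$$

Both $\lambda$ and $\Lambda$ equal $i\omega+O(\sigma^2)$, so $\lambda^2-\Lambda^2/2=-\omega^2/2+O(\sigma^2)$. Thus

$$\log(Z_+/Z)=\delta\Lambda-\tfrac12\omega^2\delta^2+O\big(\sigma^2\delta(r^m+\delta)\big).$$

By Assumption 1.2, $\operatorname{Re}\Lambda=\mu-ar^m+O(|\mu|r^2)$. Taking real and imaginary parts gives (2.4) and (2.5).

For (2.6) we use the cruder expansion

$$e_+=e+\delta Je+O(\sigma^2\delta|e|). \tag{2.8}$$

The first claim follows from $(Je,e)=(Jw,w)=O(\sigma^2|e|^2)$. Projecting (2.8) onto the stable subspace gives

$$|w_+|\le(1-\beta\delta)|w|+O(\sigma^2\delta|e|)\le\sigma|e|\,(1-\beta\delta+O(\sigma\delta)).$$

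For small $\sigma$ this is at most $\sigma|e_+|$. □

A *revolution* from $x_n$ consists of the steps up to the first index $n'$ with $\theta_{n'}\ge\theta_n+2\pi$.

LEMMA 2.3. *Let $\sigma$ be sufficiently small and let $x_n$ be a midrange point. Then $n'$ is finite. For $n\le j\le n'$ we have $e_j\in\mathcal C$, $\delta_j=O(\sigma^2)$, and $r_j=r_n(1+O(\sigma^2))$. Moreover,*

$$\log\frac{r_{n'}}{r_n}=\frac{2\pi}{\omega}\left[\mu-D(r_n)+O\big(\sigma(|\mu|+D(r_n))\big)\right], \tag{2.9}$$

$$n'-n=\frac{2\pi}{\omega}\,\frac{\langle\nu^p\rangle r_n^p}{\delta_0}\,(1+O(\sigma)). \tag{2.10}$$

*Proof.* Suppose that $e_l\in\mathcal C$ and $r_l\ge r_n/2$ for $n\le l\le j$, and that $\theta_j<\theta_n+2\pi$. By (2.5), $\sum_{l=n}^j\delta_l=O(1)$. By (2.4) and (2.6), both $r_{j+1}/r_n$ and $|e_{j+1}|/|e_n|$ are $1+O(\sigma^2)$. Since $|e_n|\le2\sigma^2$, we get $e_{j+1}\in\mathcal C$ and $r_{j+1}\ge r_n/2$.

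By induction, Lemma 2.2 applies throughout the revolution. The timesteps have a positive lower bound by (2.3), so $n'$ is finite.

For a fixed positive, periodic, Lipschitz function $g$, (2.5) gives the Riemann sum estimate

$$\sum_{j=n}^{n'-1}g(\theta_j)\delta_j=\frac{2\pi}{\omega}\langle g\rangle(1+O(\sigma^2)).$$

We take $g=1$ and $g=\nu^{-p}$ and use (2.3) to get

$$\sum\delta_j=\frac{2\pi}{\omega}(1+O(\sigma^2)),\qquad \frac{\omega^2}{2}\sum\delta_j^2=\frac{2\pi}{\omega}\,b\delta_0r_n^{-p}(1+O(\sigma)).$$

Summing (2.4) now yields (2.9). For (2.10), write $n'-n=\sum\delta_j^{-1}\delta_j$, apply (2.3) to $\delta_j^{-1}$, and take $g=\nu^p$. □

### 2.3. Reaching the oscillatory regime: Initial phase.

The first lemma is the tracking argument of [11, Theorem 2.4] with a parameter added. It uses only the smoothness of $F$.

LEMMA 2.4. *Let $F(x_0,0)\ne0$, let $x(t)$ solve (1.1) on $[0,\infty)$ with $\mu=0$, and let $U$ be a neighborhood of some $x(T)$. For sufficiently small $\delta_0$ and $|\mu|$ there is $n_0=O(1/\delta_0)$ such that $x_{n_0}\in U$ and $\delta_n=O(\delta_0)$ for $n\le n_0$.*

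*Proof.* By uniqueness, $F(x(t),0)$ never vanishes. Hence, on a compact tube around $x([0,T+1])$ and for small $\delta_0$ and $|\mu|$,

$$\delta\asymp\delta_0,\qquad s=\delta f(x,0)+O(\delta(\delta_0+|\mu|)).$$

Put $t_n=\sum_{j<n}\delta_j$ and $Y_n=\|x_n-x(t_n)\|$. While the iterates are in the tube and $t_{n+1}\le T+1$,

$$Y_{n+1}\le(1+C\delta_n)Y_n+C\delta_n(\delta_0+|\mu|).$$

Thus $Y_n\le(\exp(Ct_n)-1)(\delta_0+|\mu|)$, and the iterates stay in the tube. Let $n_0$ be the first index with $t_n\ge T$. □

LEMMA 2.5. *For each small $\sigma$ there is $r_*>0$ such that, for all sufficiently small $\delta_0$ and $|\mu|$, the iterate $x_{n_0}$ in Lemma 2.4 can be taken to be a midrange point with $r_{n_0}\ge r_*$.*

*Proof.* Consider the flow with $\mu=0$. If $|w(t)|\ge\sigma|e(t)|$ for all large $t$, then, since $e(t)\to0$,

$$\frac{d}{dt}|w|^2\le-4\beta|w|^2+O(|w||e|^2)\le-2\beta|w|^2$$

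for large $t$. Both $w$ and $e$ would then decay exponentially, contrary to Assumption 1.1.

So there is $T$ with $0<|e(T)|<\sigma^2/2$ and $|w(T)|<\sigma|e(T)|$. Apply Lemma 2.4 to a small neighborhood of $x(T)$ and put $r_*=|e(T)|/2$. The claim follows from (2.2), since $r_-\le r_*$ for small $\delta_0$. □

### 2.4. The threshold and the cost.

For $\mu>\mu_c$, let $R$ be the larger solution of $D(R)=\mu$.

THEOREM 2.6. *Let Assumptions 1.1 and 1.2 hold, let $\mu_c$ be given by (1.5), and let $0<\epsilon<1$. There are $\hat\delta,\hat\mu>0$ such that the following hold for (1.2)–(1.3) whenever $0<\delta_0\le\hat\delta$ and $|\mu|\le\hat\mu$.*

1. *If $\mu\le(1-\epsilon)\mu_c$, then $x_n\to x^*(\mu)$ with q-order at least $\min(2,1+p)$.*
2. *If $\mu\ge(1+\epsilon)\mu_c$, then every step is defined and $\delta_n\le\epsilon$ for all $n$. For all large $n$,*
$$\min_\theta|x_n-x^*(\mu)-RE(\theta)|\le\epsilon R,$$
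*so the iteration does not converge to $x^*(\mu)$.*

*Proof.* In each part we first choose $\sigma$ in terms of $\epsilon$. We then take $\hat\delta$ and $\hat\mu\le\sigma^2$ small enough for Lemma 2.5, and reduce them further as indicated.

*Part* 1. Since $D\ge\mu_c$, we have $D-\mu\ge\frac\epsilon2(D+|\mu|)$. Hence (2.9) becomes

$$\log\frac{r_{n'}}{r_n}=-\frac{2\pi}{\omega}(D(r_n)-\mu)(1+O(\sigma/\epsilon))\le-\frac{\pi\epsilon\mu_c}{\omega} \tag{2.11}$$

for small $\sigma$. Starting at $x_{n_0}$, revolutions end at midrange points until, after finitely many, one ends with $r<r_-$.

At that point $|e|\le2r_-$, so $\delta_0|e|^{-p}\ge\Delta\equiv2^{-p}\sigma^2$. Take $\epsilon_1$ from Lemma 2.1, and require $\hat\mu\le\epsilon_1$ and $2r_-\le\epsilon_1$. That lemma gives the conclusion.

*Part* 2. Let $t_\epsilon>1$ solve $G(t_\epsilon)=1+\epsilon$. By (1.6), $R\ge t_\epsilon r_c$. Fix $0<\tau\le\epsilon/12$ with $\exp(2\tau)<t_\epsilon$, and put $v=\log(r/R)$.

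The function $\log G(t)$ is strictly convex in $\log t$ and is least at $t=1$. For $v\ge-2\tau$, the derivative of $\log D$ with respect to $v$ is therefore at least some $g>0$ that depends only on $\epsilon$, $m$, and $p$. It follows that

$$D\ge\mu\exp(g\tau)\ \text{ if }v\ge\tau,\qquad D\le\mu\exp(-g\tau)\ \text{ if }-2\tau\le v\le-\tau.$$

In both cases $|D-\mu|\ge\tanh(g\tau/2)(D+\mu)$. By Lemma 2.3, for small $\sigma$ a revolution from a midrange point has three properties:

- If it starts with $v\ge\tau$, it lowers $v$ by at least a fixed positive multiple of $\mu$.
- If it starts with $-2\tau\le v\le-\tau$, it raises $v$.
- Throughout the revolution, $v$ stays within $\tau$ of its starting value.

Since $aR^m\le\mu$, we may choose $\hat\mu$ so that $R\exp(2\tau)\le r_*$. Since $r_-/r_c\to0$ as $\delta_0\to0$, we may choose $\hat\delta$ so that $r_-\le r_c$. Every point with $e\in\mathcal C$ and $R\exp(-2\tau)\le r\le r_{n_0}$ is then a midrange point.

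The values of $v$ at the ends of successive revolutions therefore decrease until they enter $[-2\tau,2\tau]$, and they remain in that interval afterward. So $|v_n|\le3\tau\le\epsilon/4$, and hence $|r_n-R|\le\epsilon R/2$, for all large $n$. For small $\sigma$ the asserted estimate follows from (2.2). Finally, the timesteps are $O(\delta_0)$ up to $n_0$ and $O(\sigma^2)$ afterward, so they can be made at most $\epsilon$. □

In part 2 the timesteps stay small, so a cap or a switch to Newton's method at a fixed level $\delta_{max}>\epsilon$ is never activated. Also, $R\ge r_c$ gives $b\delta_0R^{-p}\le(m/p)aR^m$, so

$$\left(\frac{p}{m+p}\right)^{1/m}\le\frac{R}{(\mu/a)^{1/m}}\le1.$$

For SER with $m=2$, the stalled iteration thus has, to leading order, between $1/\sqrt3$ and $1$ times the amplitude of the physical limit cycle, whatever the equation and the norm.

We next count the steps taken before the timestep reaches 1.

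THEOREM 2.7. *Let Assumptions 1.1 and 1.2 hold. Fix $\kappa<1$, set $\mu=\kappa\mu_c$, and let $N$ be the first index with $\delta_N\ge1$. If $p<m$, then as $\delta_0\to0$*

$$N=(1+o(1))\,\frac{\langle\nu^p\rangle r_c^p}{\delta_0\mu_c}\int_0^\infty\frac{t^{p-1}\,dt}{G(t)-\kappa}\ \asymp\ \delta_0^{-2m/(m+p)}. \tag{2.12}$$

*If $p=m$, then $N\asymp\delta_0^{-1}\log(1/\delta_0)$. If $p>m$, then $N\asymp\delta_0^{-1}$.*

*Proof.* Constants may depend on $\kappa$. Fix a small $\sigma$ and follow part 1 of the last proof. The timestep is less than 1 through the end of the midrange. By Lemmas 2.1 and 2.4, the other two phases contribute $O(1/\delta_0)$ steps, with a constant that depends on $\sigma$.

During a revolution, $r^p$ and $D(r)-\mu$ change by factors $1+O(\sigma^2)$. So (2.10) and (2.11) give

$$n'-n=(1+O(\sigma))\frac{\langle\nu^p\rangle}{\delta_0}\int_{r_{n'}}^{r_n}\frac{r^{p-1}\,dr}{D(r)-\mu}.$$

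Summing and using (1.6), the number of midrange steps is

$$(1+O(\sigma))\frac{\langle\nu^p\rangle r_c^p}{\delta_0\mu_c}\int_{t_-}^{t_+}\frac{t^{p-1}\,dt}{G(t)-\kappa},$$

where $t_-\le r_-/r_c\to0$ and $r_*/r_c\le t_+\le\sigma^2/r_c$.

The factor before the integral has order $r_c^{p-m}/\delta_0$. The integrand has order $t^{2p-1}$ at zero and $t^{p-m-1}$ at infinity. This proves the claims for $p\ge m$. For $p<m$ the integral converges and the other phases are negligible. We obtain (2.12) by letting $\delta_0\to0$ and then $\sigma\to0$. □

For SER at a nondegenerate supercritical Hopf point ($p=1$, $m=2$, $\mu=0$), (2.12) reads

$$N=(1+o(1))\,\frac{2\pi\langle\nu\rangle}{3\sqrt3\,a^{2/3}b^{1/3}}\ \delta_0^{-4/3}.$$

## 3. Inexact iteration.

Suppose now that (1.3) is retained but the steps satisfy only

$$\|(\delta_n^{-1}V+F'(x_n))s_n+F(x_n)\|\le\eta\|F(x_n)\|. \tag{3.1}$$

The admissible forcing term has exactly the order of $\mu_c$.

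THEOREM 3.1. *Let Assumptions 1.1 and 1.2 hold.*

1. *For each $0<\epsilon<1$ there are $c,\hat\delta,\hat\mu>0$ such that both parts of Theorem 2.6 hold for all sequences satisfying (3.1) with $\eta\le c\mu_c$. The q-order claim is replaced by q-linear convergence in $|\cdot|$.*
2. *There is $C>0$ such that, for $\mu=0$ and every sufficiently small $\delta_0$, some sequence satisfying (3.1) with $\eta=C\mu_c$ does not converge to $x^*$.*

*Proof.* *Part* 1. An inexact step differs from the exact one by $(\delta^{-1}I-f')^{-1}y$, where $|y|=O(\eta|f|)$. We take $c=\sigma^2$ and check each phase.

In Lemma 2.2 the difference is $O(\eta\delta r)$. Since $\eta\le\sigma^2D(r)=O(\sigma^2(r^m+\delta))$, it is absorbed by the remainders in (2.7) and (2.8). In Lemma 2.4 it adds $O(\eta)$ to $Y_n$. In Lemma 2.1 it adds $O(\eta)$ to the contraction factor. The last two constants depend on $\sigma$, which is harmless because $\eta\to0$ as $\delta_0\to0$. The proof of Theorem 2.6 now applies unchanged.

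*Part* 2. Take exact steps up to $n_0$, and afterward add $2\mu_c\delta e$ to each exact step. In the midrange the linear residual is $2\mu_c(V+\delta F')e$, whose norm is at most $C\mu_c\|F\|$.

Because $Z'e=Z+O(r^2)$, the change adds $2\mu_c\delta(1+O(\sigma^2))$ to the right side of (2.7). Equation (2.8) remains valid once $2\mu_c\le\sigma^2$. Thus Lemmas 2.2 and 2.3 hold with $2\mu_c$ in place of $\mu$ in (2.4) and (2.9). The proof of part 2 of Theorem 2.6, with $\epsilon=1/2$, shows that the iteration stalls. □

## 4. An example with two modes.

With one critical pair of eigenvalues and analytic $F$, asymptotic stability can replace linear stability. To see this, let part 1 of Assumption 1.1 hold at an asymptotically stable root. By Lyapunov's analysis of this critical case [16], a positive first nonzero Lyapunov coefficient implies instability. If all the coefficients vanish, there are periodic orbits arbitrarily near the root. So Assumption 1.2 holds. Theorem 2.6, applied at $\mu=0$ to $F(x)-\mu V(x-x^*)$, gives convergence for almost every $x_0$ in the basin and all sufficiently small $\delta_0$.

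With two critical pairs this is false. Identify $\mathbb R^4$ with $\mathbb C^2$, use the Euclidean norm, and let $V=I$ and $F=-f$. For a small $\gamma>0$ put

$$u=|z_1|^2,\qquad P=(1-\gamma)|z_1|^2-|z_2|^2,\qquad \psi=(1+|z_1|^2+|z_2|^2)^{-1},$$

$$f_1=(i+\mu+\psi P)z_1,\qquad f_2=(3i+\mu+\psi P)z_2+\psi(z_1^3-uz_2). \tag{4.1}$$

This field is real analytic, and its Jacobian is bounded and Lipschitz continuous. The eigenvalues at the origin are $\mu\pm i$ and $\mu\pm3i$.

The first mode drives its third harmonic, and the harmonic damps the first mode. Numerical dissipation acts nine times as strongly on the harmonic and so weakens this feedback. Instability caused by dissipation is a familiar effect in mechanics [13].

THEOREM 4.1. *Fix $p>0$ and let $\gamma>0$ be sufficiently small.*

1. *The origin is globally asymptotically stable for (4.1) for every $\mu\le0$.*
2. *For each $x_0$ with $z_1\ne0$ there are $c,\hat\delta>0$ such that, if $0<\delta_0\le\hat\delta$ and $|\mu|\le c\delta_0^{2/(2+p)}$, the iterates (1.2)–(1.3) satisfy $\|x_n\|\asymp\delta_0^{1/(2+p)}$ for all large $n$.*

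*Proof.* *Part* 1. The plane $z_1=0$ is invariant, and on it $|z_2|$ decreases to zero. Off this plane let $\zeta=uz_2/z_1^3$ and $\tau=\int_0^t\psi u\,dt$. Then $|\zeta|=|z_2|/|z_1|$, and (4.1) gives

$$\frac{d\zeta}{d\tau}=1-\zeta,\qquad \frac{d}{d\tau}\left(\log|z_1|-\mu t\right)=1-\gamma-|\zeta|^2.$$

The last expression never exceeds 1. It is at most $-\gamma/2$ unless $\gamma/4\le|\zeta-1|\le2$, and that condition holds on a $\tau$-interval of length at most $\log(8/\gamma)$. Hence $|z_1(t)|\le C|z_1(0)|\exp(\mu t-\gamma\tau/2)$. Since $|\zeta|\le2+|\zeta(0)|$,

$$\|x(t)\|\le C'\|x(0)\|\exp(\mu t-\gamma\tau/2),$$

with $C'$ depending only on $\gamma$. This settles $\mu<0$.

For $\mu=0$ we must have $\tau\to\infty$. Otherwise $\log|z_1|$ and $\zeta$ would be bounded, and $d\tau/dt$ would have a positive lower bound. So $x(t)\to0$ and $\zeta(t)\to1$.

*Part* 2. Let $h=\delta_0\|F(x_0,\mu)\|^p$, so that $\delta=h\|F\|^{-p}$. Define

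$$\xi=\frac{1-\zeta}{\gamma},\qquad v=\frac{4h}{10^{p/2}\gamma|z_1|^{2+p}},$$

$$\Omega=\{0<u\le\gamma^2,\ v\le1,\ |\xi-v|\le1/8\}.$$

We show that $\Omega$ is invariant. On $\Omega$, $u$ is at least a constant times $h^{2/(2+p)}$, so we can choose $c$ to make $|\mu|\le\gamma^2u$ there. In the one-step estimates below, implied constants depend only on $p$.

On $\Omega$ we have $\zeta=1+O(\gamma)$ and $\|F\|=\sqrt{10}\,|z_1|(1+O(\gamma))$. Therefore

$$4\delta/u=\gamma v(1+O(\gamma)). \tag{4.2}$$

Write $f_j=\Lambda_jz_j$, where

$$\Lambda_1=i+\mu+\psi P,\qquad \Lambda_2=3i+\mu+\psi P+\psi u(\zeta^{-1}-1).$$

With $\omega_1=1$ and $\omega_2=3$ we have $f'=\operatorname{diag}(i\omega_j)+O(u)$ and $\delta=O(u)$. Expanding the step as in Lemma 2.2 gives

$$L_j\equiv\log(z_{j,+}/z_j)=\delta\Lambda_j-\tfrac12\omega_j^2\delta^2+O(\delta^2u).$$

Put $\rho=\delta u$. By (4.2),

$$\begin{aligned}\log(\zeta_+/\zeta)&=L_2+2\operatorname{Re}L_1-3L_1\\&=\rho\left[\psi(\zeta^{-1}-1)-4\delta/u+O(\delta)\right]=\gamma\rho\,[\xi-v+O(\gamma)].\end{aligned}$$

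Thus $\xi_+-\xi=\rho[v-\xi+O(\gamma)]$. Since $P/u=\gamma(2\operatorname{Re}\xi-1)+O(\gamma^2)$, we also have

$$\log(v_+/v)=-(2+p)\operatorname{Re}L_1=-(2+p)\gamma\rho\left[2\operatorname{Re}\xi-1-v/8+O(\gamma)\right]. \tag{4.3}$$

Consequently $\xi_+-v_+=(1-\rho)(\xi-v)+O(\gamma\rho)$, and $|\xi_+-v_+|\le1/8$ for small $\gamma$.

Because $|\operatorname{Re}\xi-v|\le1/8$, the bracket in (4.3) is at least $5/32-O(\gamma)$ when $v\ge3/4$. It is at most $-9/32+O(\gamma)$ when $v\le1/4$. In all cases $v_+-v=O(\gamma\rho)$. For small $\gamma$ these facts give

$$\min(v,1/8)\le v_+\le1. \tag{4.4}$$

Take $h$ so small that $v\ge1/8$ implies $u\le\gamma^2$. As $u$ is a decreasing function of $v$, (4.4) gives $u_+\le\gamma^2$. So $\Omega$ is invariant.

By part 1, the flow from $x_0$ with $\mu=0$ reaches a point with $0<u<\gamma^2$ and $|\xi|<1/16$. A small fixed neighborhood of this point lies in $\Omega$ for all small $h$, because $v\to0$ there as $h\to0$. By Lemma 2.4 the iteration enters $\Omega$.

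For fixed $h$, $\rho$ has a positive lower bound on $\Omega$. By (4.3), $v$ grows geometrically while $v\le1/4$. Hence (4.4) gives $1/8\le v_n\le1$ for all large $n$, and so $\|x_n\|\asymp h^{1/(2+p)}$. □

## 5. Conclusions.

Near a supercritical Hopf bifurcation, the outcome of Ψtc is decided at an intermediate amplitude, where the sum of the physical and numerical damping is least. In the nondegenerate case, and for small $\delta_0$, the rule (1.3) overcomes growth rates up to an explicit multiple of $\delta_0^{2/(2+p)}$. Raising $p$ enlarges this range, and for $p>2$ the cost has the same order, $1/\delta_0$, as the initial phase. With two critical modes, Theorem 4.1 shows that the iteration can instead miss a stable root whose decay rate is of order $\delta_0^{2/(2+p)}$.

The results are asymptotic, and we report no computations. We have not resolved the window $|\mu/\mu_c-1|<\epsilon$ or shown that the stalled iterates approach an invariant curve. The bounds $\hat\delta$ and $\hat\mu$ are not claimed to be uniform under mesh refinement.
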